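# Network-decentralised optimisation with saturations: an elementary convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchini, Casagrande, Fabiani, Giordano and Pesenti (2019) showed that integrators in feedback with saturated functions solve a class of convex programmes. The cost is separable, twice continuously differentiable and strongly convex. The equality constraints are linear, have full row rank, and can be met strictly inside given interval bounds. We give a short proof of their theorem under the same assumptions, in continuous time and, with the same step bound, in discrete time. The proof uses no multiplier theorem, duality theory or invariance principle. Integrating each saturated function, shifted by a strictly feasible point, gives a Lyapunov function whose gradient and growth can be read off directly. One further lemma shows that each trajectory eventually converges exponentially to a single equilibrium, without the non-degeneracy hypotheses of the original rate theorem.

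## 1 Introduction and Motivation

In large flow and supply networks, each decision has to be taken from local information. A natural strategy is to integrate the violation of each constraint and to let each decision be a saturated function of the neighbouring integrals. Bauso et al. (2013) proved that the linear version of this strategy asymptotically yields the minimum-norm flow; see also Blanchini et al. (2016). Blanchini et al. (2019) extended the result to separable strongly convex costs. Their Theorem 4.1 treats the continuous-time mechanism, and their Theorem 4.2 its Euler discretisation.

The discretisation is the dual ascent method of Uzawa (1958), and three routes to its convergence, or to that of the flow, are known to us.

The proof by Blanchini et al. (2019) obtains an equilibrium from the Karush–Kuhn–Tucker theorem and a case analysis of the active bounds. It then represents the error dynamics by a state-dependent matrix and applies LaSalle's principle. In discrete time it also needs two spectral lemmas.

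The classical proof for Uzawa's method (Ciarlet 1989, Section 9.4) is shorter, and is the simplest we know. It shows that the distance from a Lagrange multiplier decreases. It can therefore start only after a multiplier has been produced, by a separation theorem or by Farkas' lemma.

The third route regards the scheme as a gradient method for the dual problem. Jin & Wang (2022) and Lu, Su & Tan (2026) obtain primal convergence in this way in much more general settings, where multipliers need not exist. This route relies on the differentiability theorem for the conjugate of a strongly convex function. To conclude that the state is bounded, it also needs a result on dual attainment or on dual level sets.

In this paper we show that these prerequisites can be dispensed with. We write the right-hand side of the constraint as $w=B\bar u$, with $\bar u$ strictly inside the bounds, and integrate the feedback law minus $\bar u$ one component at a time. The resulting function is a sum of scalar functions, each of which is eventually affine and increasing towards both ends of the real line. Under the assumptions of Section 2, this has the following consequences.

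- The continuous-time theorem follows from two short lemmas and two differentiations. An equilibrium is found along the trajectory, and the state converges to it.
- The discrete-time theorem follows from one further inequality, for every step $0<\tau<2\mu/\|B\|^2$, where $\mu$ is the convexity modulus.
- Both schemes eventually converge exponentially, even if the equilibrium is not unique or every input is saturated.

Apart from calculus, we use only the Bolzano–Weierstrass theorem and the existence and uniqueness of solutions of Lipschitz differential equations. This is the sense in which the proof is simpler than the three above.

The individual devices have precedents. Integrals of monotone characteristics go back to nonlinear network theory (Duffin 1947). The closest use known to us is by Wei & van der Schaft (2014), who absorb a constant demand into the saturation bounds and combine the integral of the saturation with LaSalle's principle, for PI-controlled networks. Our function equals, up to a constant, the negative of the dual function, so the proof can be seen as an elementary form of the third route; this identity is never used. Lemma 3.1 is the sufficiency argument of Everett (1963). Upgrading a cluster point to a limit through a decreasing distance is the Fejér argument (cf. Bruck 1975), and (7) is the usual descent estimate (Bertsekas 1999). Linear rates for dual gradient methods are known from error-bound theory (Luo & Tseng 1993; Necoara & Nedelcu 2014). Our contribution is the short self-contained derivation.

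## 2 Main Assumptions and Problem Statement

Given $B\in\mathbb R^{n\times m}$, $w\in\mathbb R^n$ and finite bounds $u^-,u^+\in\mathbb R^m$, consider the problem

$$
\min_{u\in\mathcal U}\ \sum_{i=1}^m f_i(u_i)\quad\text{s.t.}\quad Bu=w,
\qquad \mathcal U=\prod_{i=1}^m[u_i^-,u_i^+]. \tag{1}
$$

The following assumptions are those of Blanchini et al. (2019), and they hold throughout.

**Assumption 1.** *Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $f_i''\ge\mu>0$.*

**Assumption 2.** *The rank of $B$ is $n$.*

**Assumption 3.** *Some $\bar u$ in the interior of $\mathcal U$ satisfies $B\bar u=w$.*

Norms are Euclidean, and $\|B\|$ is the induced norm. Let $g_i=f_i'$ and $\phi_i=g_i^{-1}:\mathbb R\to\mathbb R$. The saturation of $\phi_i$ to $[u_i^-,u_i^+]$ is

$$
\psi_i(s)=\begin{cases}
u_i^-, & s\le g_i(u_i^-),\\
\phi_i(s), & g_i(u_i^-)\le s\le g_i(u_i^+),\\
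u_i^+, & s\ge g_i(u_i^+).
\end{cases} \tag{2}
$$

For $\xi\in\mathbb R^n$ we always write $y=-B^\top\xi$. The *feedback law* and the *residual* are

$$
\kappa(\xi)=[\psi_1(y_1)\ \dots\ \psi_m(y_m)]^\top,\qquad r(\xi)=B\kappa(\xi)-w .
$$

The mechanism and its Euler discretisation are

$$
\dot\xi(t)=r(\xi(t)),\qquad u(t)=\kappa(\xi(t)), \tag{3}
$$

$$
\xi(k+1)=\xi(k)+\tau\, r(\xi(k)),\qquad u(k)=\kappa(\xi(k)). \tag{4}
$$

Both are decentralised, since $\xi_h$ and $u_i$ interact only when $B_{hi}\neq0$. How the variables are grouped into agents does not affect the analysis.

**Problem 1.** *Show that, from any initial state, $\xi$ is bounded and approaches the set $\Xi=\{\xi: r(\xi)=0\}$, while $u$ tends to the solution of (1).*

We do not assume that $\Xi$ is non-empty.

## 3 Preliminaries

Since $0<\phi_i'\le1/\mu$, each $\psi_i$ is non-decreasing and Lipschitz with constant $1/\mu$. Hence $\kappa$ is Lipschitz with constant $\|B\|/\mu$, and $r$ is Lipschitz with constant

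$$
L=\|B\|^2/\mu .
$$

In particular, (3) has a unique solution on $[0,\infty)$ for each initial state.

**Lemma 3.1.** *If $\xi\in\Xi$, then $\kappa(\xi)$ is the unique solution $u^*$ of (1).*

**Proof.** The function $x\mapsto f_i(x)-y_ix$ strictly decreases up to $\phi_i(y_i)$ and strictly increases afterwards. Its only minimiser on $[u_i^-,u_i^+]$ is therefore $\psi_i(y_i)$. Summing over $i$, we find that $\kappa(\xi)$ is the only minimiser of $\sum_if_i(v_i)+\xi^\top Bv$ over $v\in\mathcal U$. The last term is constant on the feasible set of (1), and this set contains $\kappa(\xi)$. ∎

**Lemma 3.2.** *The function*

$$
V(\xi)=\sum_{i=1}^m\int_0^{y_i}\big(\psi_i(s)-\bar u_i\big)\,ds \tag{5}
$$

*satisfies $\nabla V=-r$, is bounded below, and has bounded sublevel sets.*

**Proof.** The integrands are continuous, so $\nabla V(\xi)=-B(\kappa(\xi)-\bar u)=-r(\xi)$.

By (2), the $i$-th integrand equals the positive constant $u_i^+-\bar u_i$ for large $s$, and the negative constant $u_i^--\bar u_i$ for large $-s$. Thus the $i$-th integral tends to $+\infty$ as $y_i\to\pm\infty$, and so is bounded below. It follows that $V$ is bounded below and that an upper bound on $V$ bounds every $y_i$. This bounds $\xi$, because $B^\top$ is injective. ∎

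## 4 Main Results

We first solve Problem 1 for the two schemes, and then turn to the rate.

### 4.1 Continuous-time mechanism

The following statement contains Theorem 4.1 of Blanchini et al. (2019).

**Theorem 4.1.** *Under Assumptions 1–3, every solution $\xi(t)$ of (3) is bounded and converges to a point of $\Xi$, and $u(t)$ converges to the unique solution $u^*$ of (1).*

**Proof.** By Lemma 3.2,

$$
\frac{d}{dt}V(\xi(t))=-\|r(\xi(t))\|^2 .
$$

Hence $\xi(t)$ stays in a sublevel set of $V$ and is bounded. Since $V$ is bounded below, $r(\xi(t_j))\to0$ for some sequence $t_j\to\infty$. Passing to a subsequence, $\xi(t_j)\to\xi^*$, and $r(\xi^*)=0$ by continuity.

Let $y^*=-B^\top\xi^*$. Since $w=B\kappa(\xi^*)$ and each $\psi_i$ is non-decreasing,

$$
\frac12\frac{d}{dt}\|\xi-\xi^*\|^2=(\xi-\xi^*)^\top r(\xi)
=-\sum_{i=1}^m(y_i-y_i^*)\big(\psi_i(y_i)-\psi_i(y_i^*)\big)\le0 . \tag{6}
$$

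The distance $\|\xi(t)-\xi^*\|$ is thus non-increasing, and it tends to zero along $t_j$. Therefore $\xi(t)\to\xi^*$ and $u(t)\to\kappa(\xi^*)$, which is $u^*$ by Lemma 3.1. ∎

**Remark 4.1.** The constant $\mu$ appears nowhere in this proof or in the two lemmas. The conclusion holds for every solution of (3) on $[0,\infty)$ as soon as each $g_i$ is continuous and strictly increasing, with $\psi_i$ defined by (2). An example is $f_i(x)=x^4$.

### 4.2 Discrete-time algorithm

The next statement contains Theorem 4.2 of Blanchini et al. (2019).

**Theorem 4.2.** *Under Assumptions 1–3, let $0<\tau<2\mu/\|B\|^2$. Then every solution $\xi(k)$ of (4) is bounded and approaches $\Xi$, and $u(k)$ converges to $u^*$.*

**Proof.** Put $d=r(\xi(k))$. The Lipschitz bound on $r$ gives $d^\top r(\xi(k)+sd)\ge(1-Ls)\|d\|^2$ for $s\ge0$. Hence

$$
V(\xi(k+1))-V(\xi(k))=-\int_0^\tau d^\top r(\xi(k)+sd)\,ds
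\le-\tau\Big(1-\frac{\tau L}{2}\Big)\|d\|^2 . \tag{7}
$$

Since $\tau L<2$, Lemma 3.2 shows that $\xi(k)$ is bounded and that $r(\xi(k))\to0$. Every subsequence of $\xi(k)$ therefore has a further subsequence converging to a point of $\Xi$, and along it $u(k)\to u^*$ by Lemma 3.1. Both limit claims follow. ∎

This completes the solution of Problem 1.

### 4.3 Speed of convergence

Theorem 4.3 and Corollary 4.1 of Blanchini et al. (2019) give exponential convergence for $f_i(x)=x^2/2$ under two extra hypotheses: $\Xi$ is a single point, and the columns of $B$ belonging to the unsaturated components of $u^*$ span $\mathbb R^n$. Neither is needed.

**Theorem 4.3.** *Under Assumptions 1–3, consider a solution of (3), or a solution of (4) with $0<\tau<2\mu/\|B\|^2$. It converges to a point $\xi^*\in\Xi$. Moreover, there are $\beta>0$ and $q\in(0,1)$ such that $z=\xi-\xi^*$ satisfies, respectively,*

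$$
\frac{d}{dt}\|z(t)\|^2\le-2\beta^2\|z(t)\|^2,\qquad \|z(k+1)\|\le q\,\|z(k)\|
$$

*for all sufficiently large $t$ or $k$. The constants depend only on the problem data, on $\xi^*$ and, for $q$, on $\tau$. In both cases $\|u-u^*\|\le\|B\|\,\|z\|/\mu$.*

The proof rests on the following lemma.

**Lemma 4.1.** *For each $\xi^*\in\Xi$ there is $\gamma>0$ such that $\|\kappa(\xi)-u^*\|\ge\gamma\|\xi-\xi^*\|$ for every $\xi$ that is close enough to $\xi^*$ and satisfies*

$$
\|\xi^*-\eta\|\le\|\xi-\eta\|\quad\text{for all }\eta\in\Xi . \tag{8}
$$

**Proof.** Suppose not. Then there are points $\xi^j$ satisfying (8), with $0<\varepsilon_j=\|\xi^j-\xi^*\|\to0$ and $\|\kappa(\xi^j)-u^*\|=o(\varepsilon_j)$. Passing to a subsequence, $(\xi^j-\xi^*)/\varepsilon_j$ tends to a unit vector $e$. Put $\eta^j=\xi^*+\varepsilon_je$. Then $\|\xi^j-\eta^j\|=o(\varepsilon_j)$ and, since $\kappa$ is Lipschitz,

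$$
\|\kappa(\eta^j)-u^*\|=o(\varepsilon_j). \tag{9}
$$

Let $y^*=-B^\top\xi^*$ and $a=-B^\top e$. For all small $\varepsilon\ge0$, the number $y_i^*+\varepsilon a_i$ stays in one of the three closed intervals in (2). So the $i$-th component of $\kappa(\xi^*+\varepsilon e)$ either is constant or equals $\phi_i(y_i^*+\varepsilon a_i)$ with $a_i\ne0$. In the second case its right derivative at $\varepsilon=0$ is $a_i\phi_i'(y_i^*)\neq0$, which (9) excludes.

Thus $\kappa(\eta^j)=u^*$ for large $j$, and so $\eta^j\in\Xi$. Now (8) gives

$$
\varepsilon_j=\|\xi^*-\eta^j\|\le\|\xi^j-\eta^j\|=o(\varepsilon_j),
$$

a contradiction. ∎

**Proof of Theorem 4.3.** The identity in (6) holds with any $\eta\in\Xi$ in place of $\xi^*$. In each product of the sum, the two factors have the same sign, and the first is at least $\mu$ times the second in modulus. Hence $(\xi-\eta)^\top r(\xi)\le-\mu\|\kappa(\xi)-u^*\|^2$. Also $\|r(\xi)\|\le\|B\|\,\|\kappa(\xi)-u^*\|$. These bounds give Uzawa's classical estimates

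$$
\begin{aligned}
\frac{d}{dt}\|\xi(t)-\eta\|^2&\le-2\mu\|u(t)-u^*\|^2,\\
\|\xi(k+1)-\eta\|^2-\|\xi(k)-\eta\|^2&\le-\tau\big(2\mu-\tau\|B\|^2\big)\|u(k)-u^*\|^2 .
\end{aligned} \tag{10}
$$

For either scheme, the distance from each point of $\Xi$ is therefore non-increasing. By Theorems 4.1 and 4.2, the trajectory has a cluster point $\xi^*\in\Xi$, so it converges to $\xi^*$. For the same reason, every point of the trajectory satisfies (8).

By Lemma 4.1, $\|u-u^*\|\ge\gamma\|z\|$ from some time on. Substituting this into (10) with $\eta=\xi^*$ gives the two estimates, with $\beta^2=\mu\gamma^2$ and any $q\in(0,1)$ such that $q^2\ge1-\tau(2\mu-\tau\|B\|^2)\gamma^2$. The last claim is the Lipschitz bound on $\kappa$. ∎

**Remark 4.2.** If $\Xi$ is a single point, then $\beta$ and $q$ do not depend on the initial state, so Theorem 4.3 contains the two original rate statements. In general, the proof gives no formula for $\gamma$.

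## 5 Example

Remark 4.2 of Blanchini et al. (2019) considers $B=[1\ \ 1]$, $w=5$, $\mathcal U=[1,2]\times[3,4]$ and $f_i(x)=x^2/2$. Assumptions 1–3 hold with $\bar u=(1.5,\,3.5)$. Here $\Xi=[-3,-2]$, and both components of $u^*=(2,3)$ are saturated, so both extra hypotheses of the original rate theorem fail.

Up to a constant, $V(\xi)$ equals $\frac12\operatorname{dist}(\xi,\Xi)^2$ on $[-4,-1]$. Outside this interval it is affine, with slope $-1$ on the left and $+1$ on the right. A solution of (3) starting to the left of $\Xi$ eventually obeys $\dot\xi=-(\xi+3)$, and one starting to the right eventually obeys $\dot\xi=-(\xi+2)$. Convergence is exponential, in agreement with Theorem 4.3.

The example also shows why Lemma 4.1 needs condition (8). Without it, the inequality would fail at points of $\Xi$ next to $\xi^*$.

## 6 Conclusions and Future Work

Under Assumptions 1–3, the convergence of the saturated mechanism and of its Euler discretisation follows from the single formula (5). Full row rank and strict feasibility enter only through the growth of this function, and the existence of a multiplier comes out as a by-product.

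We have not treated uncertain constraint matrices. Asynchronous implementations and explicit values of $\gamma$ in degenerate cases are natural next questions.
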